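# Decision-Based Cooperative Relaying With Listening in Unused Slots: The Maximum Stable Throughput Can Be Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decision-based cooperative (DBC) relaying, a half-duplex relay keeps one queue for each of several time-division sources. Without sensing the channel, it draws at random the queue from which it transmits to a destination with multi-packet reception (MPR). The queues interact, so the stability region is usually bounded rather than determined. We show that it cannot be determined in general if the relay listens whenever the drawn queue is empty. We use the general MPR model, with randomly assigned slots, Bernoulli arrivals and infinite buffers. We construct a single network in which the slot shares, the access probabilities, the link probabilities and all arrival rates but one are fixed rational numbers. The network is stable when the remaining rate is below a threshold and unstable when it is above, and this threshold is an uncomputable real number. For this network, stability is undecidable, no computable sequence of outer bounds is asymptotically tight, and the average delay has no computable upper bound.

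## I. Introduction

A relay can raise the throughput of a multiple-access network by storing the packets that the destination misses and forwarding them later. When traffic is bursty, the gain is measured by the arrival rates at which all queues remain stable. Finding these rates is the basic analytical problem of network-level cooperation.

In [2], Sadek, Liu and Ephremides studied a relay that forwards packets in the slots left idle by the sources. In [1], Salman, El-Keyi, Nafie and Hasna used MPR to let the relay transmit in busy slots as well. Their DBC scheme needs no sensing, and it lets the relay forward the packets of any source in the slots of any other. This freedom couples all the queues. The authors therefore analyzed a dominant system in which empty queues send dummy packets, and derived throughput bounds and approximate delays from it.

The same difficulty appears throughout the literature on interacting queues. Two-user slotted ALOHA was solved in [3], [4], and with MPR in [5]. For larger monotone systems, the conditions in [6], [7] involve the stationary laws of smaller systems. For relay-assisted random access, inner bounds based on dominant systems were derived in [8]. These works leave open whether an exact answer can be computed for a relay with many queues.

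Negative results are known for other models. In [9], Gamarnik proved that stability is undecidable for constrained random walks, using deterministic transitions. In [10], Gamarnik and Katz proved the same for priority networks with a given initial state, deterministic timing, some finite buffers and some zero service times. In [11], they treated fluid paths of the Skorokhod problem from a given initial state. They identified three obstacles to going further: arbitrary initial states, random fluctuations over an infinite horizon, and a fixed dimension. The closest stochastic result we know is that of Baeumer and Kresin [12], who proved that stationarity is undecidable for signed ReLU Hawkes processes.

In this paper, we overcome these three obstacles for the DBC scheme, and we obtain a conclusion stronger than undecidability. We assume that the relay listens when the queue it has drawn is empty, a case that [1] does not specify. The contributions are as follows.

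- We construct one network with rational parameters in which the maximum stable throughput of one source, with the other rates held fixed, is uncomputable. To our knowledge, no such threshold was known for a multiple-access protocol.
- We deduce that every algorithmic converse for this network misses a whole interval of unstable rates, and that no computable function bounds its average delay.
- We show that the dummy-packet system of this network remains stable beyond the true threshold. Under our listening rule, it therefore does not give an inner bound.

The network is very large. Its link probabilities are chosen within the general MPR model, and are not derived from Rayleigh fading. Its access probabilities are fixed, not optimized.

Several ideas in the proof are borrowed. The threshold is a number of the kind introduced by Specker [13]. Stacks are encoded in a saturated linear recursion as in Siegelmann and Sontag [14]. Arbitrary initial states are handled by a version of Hooper's recursion [15], whose theorem was applied to saturated systems in [16]. The clock is a three-queue spiral of the type analyzed in [17], and numbers are represented by event times as in Maass [18]. Stability is proved by fluid limits [19], [20]. The main new step is to make the relaying queues execute the recursion exactly at the fluid scale, while they still drain when the clock has stopped.

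Section II gives the model. Section III states and proves the main result, with the proofs of the lemmas placed in the appendices. Section IV discusses the listening rule and the scope of the result, and Section V concludes.

## II. System Model

There are $M$ sources, one half-duplex relay and one destination. Source $i$ has a queue $Q_i$, and the relay has a queue $R_i$ for the packets of that source. All buffers are infinite. Each slot proceeds as follows, with fresh randomness.

1. The slot is assigned to source $i$ with probability $w_i$. This source transmits if $Q_i>0$.
2. The relay draws $R_j$ with probability $\alpha_{ij}$, where $\sum_j\alpha_{ij}\le1$. If it draws a nonempty queue, it transmits from that queue. **In every other case it listens.**
3. If the relay listens, a transmitted source packet reaches the destination with probability $d_i$, moves to $R_i$ with probability $\tau_i$, and otherwise stays in $Q_i$. If both transmit, the destination decodes the source packet with probability $g_i$ and, independently, the relay packet with probability $h_i$. If only the relay transmits, it succeeds with probability $f$.
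4. Each source $j$ independently receives a new packet with probability $\lambda_j$.

We require $a_i:=d_i+\tau_i\le1$, $g_i\le d_i$ and $h_i\le f$. In the notation of [1], $d_i=f_{s_id}$, $\tau_i=(1-f_{s_id})f_{s_ir}$, $g_i=g^r_{s_id}$, $h_i=g^{s_i}_{rd}$ and $f=f_{rd}$.

The network is *stable* if, when it starts empty, every queue length converges in distribution to a finite random variable. A real number is *computable* if an algorithm, given $n$, outputs a rational within $1/n$ of it.

The *pattern* of the relay is the vector $e$ with $e_j=\mathbf 1\{R_j>0\}$. Under this pattern, the relay listens in a slot of source $i$ with probability $q_i(e)=1-\sum_j\alpha_{ij}e_j$. If the pattern were frozen, source $i$ would have service rate and load

$$\mu_i(e)=w_i\big(g_i+(a_i-g_i)q_i(e)\big),\qquad \rho_i(e)=\lambda_i/\mu_i(e).\tag{1}$$

The arrival and service rates of $R_j$ would then be

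$$X_j(e)=w_j\tau_jq_j(e)\rho_j(e),\qquad Y_j(e)=\sum_iw_i\alpha_{ij}\big(f-(f-h_i)\rho_i(e)\big).\tag{2}$$

We use (1) and (2) only as definitions. Lemma 3 relates them to the actual process.

## III. Decision-Based Cooperative Scheme

**Theorem 1.** *There is a network as in Section II, with rational slot shares, access probabilities, link probabilities and rates $\lambda_2,\dots,\lambda_M$, and a number $\lambda^*\in(0,w_1g_1)$, such that:*

1. *If $0\le\lambda_1<\lambda^*$, the network is stable and has finite stationary mean backlog.*
2. *If $\lambda_1>\lambda^*$, the network is unstable. If also $\lambda_1<w_1g_1$, its backlog tends to infinity with positive probability.*
3. *The number $\lambda^*$ is not computable, although it is the limit of a computable increasing sequence of rationals.*

We first build a recursion with an uncomputable threshold, and then a network whose queues execute it.

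### A. A Saturated Linear Recursion

Let $\sigma(x)=\min\{1,\max\{0,x\}\}$, applied coordinatewise. Vector norms are maximum norms, and $\|A\|$ is the induced matrix norm.

**Lemma 1.** *There are an integer $p$, a rational $(p-1)\times p$ matrix $A$, a rational vector $b$, and an uncomputable $\Omega\in(0,1)$ that is the limit of a computable increasing sequence of rationals, with the following properties. For $v\in[0,1]$ and $z\in[0,1]^p$, put*

$$F_v(z)=\big(\sigma(Az+b),\,1-v\big).$$

*(a) On $[0,1]^p$ we have $(Az)_1=4z_2$ and $(Az)_2\ge3z_2$. Also $b_1=-3$ and $b_2=-1$.*

*(b) If $v<\Omega$, there is $n_0$ such that every orbit $z_{n+1}=F_v(z_n)$ has $z_{n,1}>0$ for some $1\le n\le n_0$.*

*(c) If $v>\Omega$, there is a point $z^0$ with $z^0_1=0$ and, for each $\theta\in(0,1)$, a number $\varepsilon_0>0$ such that the following holds. Every finite or infinite sequence in $[0,1]^p$ that starts at $z^0$ and satisfies $\|z_{n+1}-F_v(z_n)\|\le\varepsilon_0\theta^n$ has $z_{n,2}\le1/2$ throughout.*

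*Proof.* See Appendix A. ∎

Coordinate 1 will act as a brake. The queues oscillate with growing amplitude while it is zero, and with shrinking amplitude once it is one.

### B. Network Construction

Fix $\varepsilon=10^{-4}$ and an integer $m\ge\max\{\varepsilon^{-2},\,4\|A\|/\varepsilon,\,30\|b\|\}$.

The relaying queues that can receive packets are called *active*. They form three groups $\mathcal G_k$, with $k$ taken modulo 3. Group $\mathcal G_k$ contains:

- a *clock queue* $C_k$;
- a *probe* $O_k$, which measures the load of source 1;
- a *bank* $\mathcal B_k$ of *registers* $(k,l,i)$, with $0\le l\le m$ and $0\le i\le p$.

The *inputs* of a queue $j\in\mathcal G_k$ are $C_{k+1}$ and the members of a set $D_j$. We take $D_j=\emptyset$ for the probe, $D_j=\{O_{k-1}\}$ for the registers $(k,l,p)$, and $D_j=\mathcal B_{k-1}$ for all other queues. Write $y_k=1-e_{C_k}$.

The registers $(k,l,0)$ serve as references. For $0\le l<m$, bank $k$ is *in window* $l$ if its references $0,\dots,l$ are empty and its other references are not. Put $\chi_{k,i}(e)=e_{(k,l,i)}$ if the bank is in window $l$, and $\chi_{k,i}(e)=0$ if it is in no window.

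Lemma 2 will supply a rational $\gamma\in(0,\varepsilon/2]$ and functions $\varphi_k(e)\in[0,\varepsilon]$, where $\varphi_k$ depends only on the patterns of $\mathcal B_k$ and $\mathcal G_{k+1}$. Let $\bar\varphi_k$ be $\varphi_k$ evaluated with all of $\mathcal G_{k+1}$ nonempty. Put

$$c=\frac{\lambda_1}{w_1g_1},\quad r=1+\frac\gamma{10},\quad K=\frac{1+\varepsilon}{2.5\,\varepsilon},\quad b_0=0,\quad b_p=-K(1+r+r^2-2.5).$$

Each active queue is assigned a filling rate $B_j$, a data term $u_j$ and an extra service rate $s_j$:

| Queue $j$ | $B_j$ | $u_j(e)$ | $s_j(e)$ |
|---|---|---|---|
| $C_k$ | $1+r$ | $-\gamma(1+\bar\varphi_{k-1})\chi_{k-1,1}$ | $0$ |
| $O_k$ | $2.5$ | $0$ | $\varepsilon(1-c)$ |
| $(k,l,0)$ | $2.3+0.3\,l/m$ | $0$ | $\varphi_k$ |
| $(k,l,i)$, $0<i<p$ | $2.3+0.3(l+b_i)/m$ | $\frac rm(1+\bar\varphi_{k-1})\sum_{i'=1}^pA_{ii'}\chi_{k-1,i'}$ | $\varphi_k$ |
| $(k,l,p)$ | $2.3+0.3(l+b_p)/m$ | $\frac{0.3rK}m(1-e_{O_{k-1}})$ | $\varphi_k$ |

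The choice of $m$ gives $|u_j|\le\varepsilon$, and $B_j\in[2.29,2.61]$ outside the clock. Also, $u_j=0$ when no member of $D_j$ is empty.

**Lemma 2.** *There are $\gamma$ and $\varphi_k$ as above, a constant $W$ and, for every sufficiently small rational $\delta>0$, a network with rational parameters and free rate $\lambda_1$, with the following properties.*

*(a) The quantities $w_i,\alpha_{ij},a_i,g_i,\lambda_2,\dots,\lambda_M$ do not depend on $\delta$, while $\tau_i,h_i,f$ are proportional to $\delta$. We have $0<\lambda_i<w_ig_i$ for $i\ge2$, and every row of $\alpha$ sums to one.*

*(b) We have $\tau_j>0$ exactly when $R_j$ is active. In that case the support of row $j$ of $\alpha$ is the set of inputs of $R_j$. Source 1 has $a_1=g_1=1/2$, $\tau_1=h_1=0$ and $w_1=3\varepsilon/W$, and its row is uniform on the probes.*

*(c) In every slot, each nonempty active queue delivers a packet with probability at least $\delta/(4W)$.*

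*(d) Put $V_j=(W/\delta)(X_j-e_jY_j)$. For $j\in\mathcal G_k$ and $e_j=1$,*

$$V_j(e)=B_jy_{k+1}-1+u_j(e)-s_j(e)-\kappa_j(e).\tag{3}$$

*Here $0\le\kappa_j\le\varepsilon$, and $\kappa_j=0$ if $y_{k+1}=0$ or no member of $D_j$ is empty. For $e_j=0$ we have $V_j\ge B_jy_{k+1}$, and for clock queues also $V_j\le B_jy_{k+1}+\varepsilon$.*

*Proof.* See Appendix B. ∎

By (a) and (b), an active queue receives nothing while all its inputs are nonempty, because the relay then never listens to its source.

The intended behavior is periodic. The clock queues take turns being empty. While $C_k$ is empty, bank $k$ drains, its emptying times are written into bank $k+1$, and bank $k-1$ is refilled. Each number is stored in $m$ copies, so a large matrix can be applied although every data term is small.

### C. Stability Region Analysis

From now on, one unit of time is $W/\delta$ slots, and $0\le c<1$. We treat sample paths and fluid limits together.

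An *$E$-path* is a pair $(x,\pi)$. Here $x(t)\ge0$ is indexed by the active queues, and $\pi_t$ is a distribution on patterns, measurable in $t$. For all $j$ and $s<t$ we require:

- **(P1)** $\pi_u\{e_j=0\}=0$ for almost every $u$ with $x_j(u)>0$.
- **(P2)** $\big|x_j(t)-x_j(s)-\int_s^t\sum_e\pi_u(e)V_j(e)\,du\big|\le2\varepsilon(t-s)+E$.
- **(P3)** If $\pi_u(e)=1$ almost everywhere on $[s,t]$, then $|x_j(t)-x_j(s)-V_j(e)(t-s)|\le E$.
- **(P4)** If $x_j(s)=0$ and all inputs of $j$ are positive on $[s,t)$, then $x_j=0$ on $[s,t]$, and $\pi_u\{e_j=1\}=0$ almost everywhere there.

Only two kinds of paths are used. The first is a sample path of the queues, with $\pi_t$ concentrated on the current pattern and $E\ge1$. The second is a $0$-path, which is Lipschitz by (P2).

**Lemma 3.** *The parameter $\delta$ can be fixed, independently of $c$, so that the following hold for every $c\in[0,1)$.*

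*(a) There is a constant $C$ with this property. Suppose that each source queue initially holds at most $N^{1/20}$ packets. With probability tending to one as $N\to\infty$, uniformly over such initial states, the sample path is a $C(N+t)^{2/3}$-path on $[0,t]$ for every $t$.*

*(b) Suppose that, for some $t^*$, every $0$-path on $[0,\infty)$ with $\|x(0)\|\le1$ vanishes on $[t^*,\infty)$. Then the network is stable and has finite stationary mean backlog.*

*Proof.* See Appendix C. ∎

This choice of $\delta$ fixes the network. Call a state *regular of type $k$ and scale $L>0$* if:

- $x_{C_{k+1}}=L$, and $x$ vanishes on $C_k$ and on $\mathcal G_{k-1}$;
- the non-clock coordinates of $\mathcal G_k$ lie in $[0.1L,0.8L]$;
- the non-clock coordinates of $\mathcal G_{k+1}$ lie in $[1.2L,1.7L]$.

Put $\mu_0=1+\varepsilon(1-c)$. Given $z^0\in[0,1]^p$ and a large $N$, set $z^0_0=0$ and define a regular state of type 0 by rounding

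$$\begin{gathered}x_{C_1}=r^2N,\qquad x_{O_1}=(2.5-\mu_0)rN,\qquad x_j=(B_j-1)rN\quad(j\in\mathcal B_1),\\ x_{O_0}=(2.5-\mu_0-r\mu_0)N,\qquad x_{(0,l,i)}=0.3N+0.3(l+z^0_i)N/m,\end{gathered}\tag{4}$$

with all other queues empty. Below, the constants in $O(\cdot)$ depend only on the network and on $c$.

**Lemma 4.** *There is a constant $C'$ with the following property. Let an $E$-path on $[t_0,t_0+2L]$ start in a regular state of type $k$ and scale $L\ge C'E$. Then $C_{k+1}$ first empties after a time $T\in[0.99L,1.01L]$, and until then $\|x\|\ge0.1L$. The state reached is regular of type $k+1$ and scale $rT+O(E)$. Call this interval a phase.*

*If consecutive phases have lengths $T_0,T_1,\dots$, there are $z_n\in[0,1]^p$ such that, for $n\ge2$ and $\Gamma_n=rT_{n-2}/T_{n-1}$,*

$$T_n=rT_{n-1}-0.3\gamma\,T_{n-2}\,z_{n,1}+O(E),\tag{5}$$

$$z_{n+1,i}=\sigma\big(b_i+\Gamma_n(Az_n)_i\big)+O(E/T_n),\qquad 1\le i<p,\tag{6}$$

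$$z_{n+1,p}=\sigma\Big(b_p+Kr\,\frac{T_{n-2}+T_{n-1}+T_n-2.5\,T_{n-2}/\mu_0}{T_{n-1}}\Big)+O(E/T_n).\tag{7}$$

*Here $E$ need only be valid up to phase $n$. If the first state is (4), these relations hold for all $n\ge0$, with $T_{-2}=N$, $T_{-1}=rN$ and $z_0=z^0$.*

*Proof.* See Appendix D. ∎

Suppose that $E=0$ and $T_n=rT_{n-1}=r^2T_{n-2}$. The argument of $\sigma$ in (7) is then $2.5K(1-1/\mu_0)=1-c/\mu_0$. Thus (6) and (7) become

$$z_{n+1}=F_v(z_n),\qquad v=\frac c{1+\varepsilon(1-c)}.\tag{8}$$

**Lemma 5.** *If $v<\Omega$, there is $t^*$ such that every $0$-path on $[0,\infty)$ with $\|x(0)\|\le1$ vanishes on $[t^*,\infty)$.*

*Proof.* See Appendix E. ∎

*Proof of Theorem 1.* The map $c\mapsto v$ is an increasing bijection of $[0,1]$, and $v=\Omega$ corresponds to

$$\lambda^*=w_1g_1\,\frac{(1+\varepsilon)\Omega}{1+\varepsilon\Omega}.$$

Statement 3 therefore follows from Lemma 1. Statement 1 follows from Lemmas 5 and 3(b).

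If $\lambda_1\ge w_1g_1$, then $Q_1$ is unstable, because its service rate is always $w_1g_1$. It remains to treat $\lambda^*<\lambda_1<w_1g_1$, where $v>\Omega$. Take $z^0$ from Lemma 1(c), start in state (4) with $N$ large, and work on the event of Lemma 3(a).

We show by induction that the phases continue forever, with

$$T_n\ge\sqrt r\,T_{n-1},\qquad z_{n+1,1}=O(T_n^{-1/3}).\tag{9}$$

Assume (9) for the phases before $n$, and recall that $z_{0,1}=0$. By geometric growth, $N$ and the elapsed time are $O(T_{n-1})$. Hence Lemma 4 applies to phase $n$ with $E=O(T_{n-1}^{2/3})$. By (5),

$$T_i/T_{i-1}=r+O(T_i^{-1/3})\qquad(i\le n),$$

which gives the first part of (9) for large $N$. Equations (6) and (7) now give

$$\|z_{i+1}-F_v(z_i)\|=O(N^{-1/3}r^{-i/6})\qquad(i\le n).$$

For large $N$, Lemma 1(c) with $\theta=r^{-1/6}$ yields $z_{n,2}\le1/2$. Since $\Gamma_n<3/2$, we have $\sigma(4\Gamma_nz_{n,2}-3)=0$. Thus $z_{n+1,1}$ consists of the error term of (6) alone. This proves the second part of (9), with a constant that does not grow with $n$.

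The backlog therefore tends to infinity with positive probability from state (4).

Finally, state (4) is reachable from the empty state. A packet can be placed in any queue of $\mathcal G_k$ while $C_{k+1}$ is empty. It arrives at the corresponding source, and in the next slot the relay draws $C_{k+1}$, listens and captures it. With positive probability, nothing else changes in these two slots. We fill the non-clock queues of $\mathcal G_0$ in this way first, and then those of $\mathcal G_1$. This proves statement 2. ∎

**Corollary 1.** *For the network of Theorem 1, no algorithm decides stability for rational $\lambda_1$. Moreover, an algorithm that lists only unstable rational rates omits every rate in some interval $(\lambda^*,\lambda')$ with $\lambda'>\lambda^*$.*

*Proof.* Otherwise the running minimum of the list would converge to $\lambda^*$ from above. Together with the increasing sequence of Theorem 1, this would make $\lambda^*$ computable. A decision procedure would produce such a list. ∎

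### D. Average Delay Characterization

The average delay is finite below the threshold, but it cannot be bounded effectively.

**Corollary 2.** *For the network of Theorem 1, no computable function on the rationals in $[0,w_1g_1)$ bounds the stationary average packet delay at every rational $\lambda_1<\lambda^*$.*

*Proof.* By Little's law, such a function would give a computable integer $H=H(\lambda_1)$ that bounds the mean backlog whenever $\lambda_1<\lambda^*$.

There is a computable $p_0>0$ such that, in each slot, a positive backlog decreases with probability at least $p_0$, and an empty network stays empty with probability at least $p_0$. By Markov's inequality, the empty state then has stationary probability at least $p_0^{2H}/2$. Its mean return time is thus at most $2p_0^{-2H}$ when $\lambda_1<\lambda^*$.

For $\lambda^*<\lambda_1<w_1g_1$, the mean return time is infinite. Truncated mean return times are computable rationals. List the rates at which one of them exceeds $2p_0^{-2H}$. This lists exactly the rationals in $(\lambda^*,w_1g_1)$, contrary to Corollary 1. ∎

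## IV. Listening at the Relay Versus Dummy Packets

In the dominant system of [1], the relay sends a dummy packet whenever it draws an empty queue. Every row of our matrix $\alpha$ sums to one, so in that system the relay never listens and its queues stay empty. The dominant system is therefore stable for all $\lambda_1<w_1g_1$. The actual network is unstable on $(\lambda^*,w_1g_1)$. A dummy packet causes interference, but it also keeps a half-duplex relay from collecting packets that it may be unable to forward.

The description in [1] also admits a second reading, in which a relay that draws an empty queue neither transmits nor listens. Under that reading, coupling the slot outcomes preserves the order of all queue lengths. The dominant system then does give an inner bound, and Theorem 1 does not apply.

The theorem has further limits. The construction uses sources with $h_i=0$ and with $h_i=f$, and sources that the relay cannot hear. It requires exact values of $\lambda_2,\dots,\lambda_M$, so it concerns one line through the stability region. We make no claim about small networks, about the region obtained by optimizing $\alpha$ and $w$, about the sensing-based scheme of [1], or about the single rate $\lambda_1=\lambda^*$.

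## V. Conclusion

The queues of a DBC relay that listens in its unused slots can carry out an unbounded computation despite random arrivals and losses. In one fixed network with rational parameters, this makes the maximum stable throughput of a source uncomputable. Achievable rates can approach it algorithmically, but outer bounds cannot. An exact and computable stability analysis of this scheme must therefore restrict the class of networks.

## Appendix A: Proof of Lemma 1

**A stack machine.** Let $H_j$ indicate that the $j$th Turing machine halts on empty input, and let $H_j^k$ indicate that it does so within $k$ steps. Since stack machines simulate Turing machines, there is a deterministic multi-stack machine $\mathcal U$ with these properties:

- It starts with a marker # on each stack, never pops #, and never halts.
- Each step pushes or pops at most one symbol per stack.
- It enters an output state infinitely often. At the $k$th entry, its first stack reads $H_1^k,\dots,H_k^k$ from the top, followed by #.

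We embed $\mathcal U$ in a machine $\mathcal M$ that has a return stack and two more stacks $S_0,S_1$. Let $n_s$ be the number of consecutive tokens on top of $S_s$. The main program repeats "call $P(0)$; push a token on $S_0$." The procedure $P(s)$, whose *argument* is $n_s$, is as follows.

1. Push # on $S_{1-s}$ and on each stack of $\mathcal U$. Put $\mathcal U$ in its initial state.
2. While $n_s>0$: call $P(1-s)$; halt unless $n_s>0$; move a token from $S_s$ to $S_{1-s}$; run one step of $\mathcal U$, and *emit* its first stack if it enters the output state.
3. While $n_{1-s}>0$: move a token from $S_{1-s}$ to $S_s$; call $P(1-s)$; halt unless $n_s>0$; pop each stack of $\mathcal U$ whose top is not #.
4. Pop $S_{1-s}$ and each stack of $\mathcal U$, and return.

A call saves the return address and the state of $\mathcal U$ on the return stack. The bit $s$ is held in the finite control, and is flipped by calls and returns within $P$. Instructions are split into steps with at most one push or pop per stack.

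We allow arbitrary configurations, with infinite stacks that may contain an invalid symbol $\bot$. The machine halts if a top symbol is $\bot$ or an instruction cannot be executed.

By induction on $n$, a call with finite argument $n$ behaves as follows unless the machine halts. It makes calls with arguments $0,\dots,n-1,n-1,\dots,0$, runs the first $n$ steps of $\mathcal U$, and returns with all stacks restored. Its duration is at least $2^n$ and is bounded in terms of $n$. It raises stack heights by $O(n^2+1)$. Likewise, a call with argument at least $T$, possibly infinite, runs the first $T$ steps of $\mathcal U$ within a time depending only on $T$.

The *proper run* starts the main program with # on each stack. It never halts, it emits only true outputs of $\mathcal U$, and its stack heights at step $k$ are $O(\log^2(k+2))$.

**Claim.** *For every $T$ there is a time bound within which every run, from any configuration, either halts or issues a call with argument at least $T$.*

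Consider a run during which neither event has occurred. Each call that it issues returns in bounded time, so we regard such calls as single steps. Successive arguments increase by one in the main loop and in loop 2, and decrease by one in loop 3. Each loop therefore lasts a bounded time. The main loop has no exit, so the run can continue only by returning, at bounded intervals, from procedures that were open at the start.

Let $k_i$ be the value of $n_s$ at the $i$th such return, from $P(s)$. The caller $P(1-s)$ checks that $n_{1-s}>0$, so $n_0+n_1\ge k_i+1$. Its loops preserve this sum and end with all these tokens on $S_{1-s}$. Hence $k_{i+1}\ge k_i+1$. If $k_i\ge1$, the caller's loop 3 also issues a call with argument at least $k_i-1$. There are therefore at most $T+2$ such returns, which proves the claim.

**Encoding.** Choose an odd $\beta$ large enough that the symbols, and separately the control states, can be numbered within $1,\dots,(\beta-1)/2$. Give # and the bits 0 and 1 the numbers 1, 2 and 3. Let $I_s=[(2s-1)/\beta,\,2s/\beta]$.

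A stack is represented by $x\in[0,1]$. Pushing $s$ maps $x$ to $(2s-1+x)/\beta\in I_s$, and popping is the inverse map. Every $x$ represents a stack, if a value outside all the $I_s$ is read as $\bot$. Control state $s$ is read from $I_s$ and written as its midpoint. Put

$$\Omega=\sum_{j\ge1}(3+2H_j)\beta^{-j},\qquad\Omega_k=\sum_{j\le k}(3+2H_j^k)\beta^{-j}.$$

Then $\Omega_k$ increases to $\Omega$. The gaps between the $I_s$ allow each $H_j$ to be recovered from an approximation of $\Omega$, so $\Omega$ is uncomputable. Whatever lies below the marker, the $k$th output of $\mathcal U$ has a value in $[\Omega_k,\Omega)$.

Let $\xi$ collect the encoded control state and stacks. A *cell* is a product of intervals $I_s$, one per coordinate, on which $\mathcal M$ does not halt. On a cell $Z$, one step of $\mathcal M$ is a rational affine map $\Phi_Z$. Let $Z^-$ be $Z$ with each endpoint moved inward by $\beta^{-2}/2$. Using the $\ell_1$ distance, define

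$$\begin{aligned}\omega_Z(\xi)&=\sigma\big(1-\beta\operatorname{dist}(\xi,Z)\big),\\ \Phi_i(\xi)&=\sigma\Big(\sum_Z\sigma\big(\sigma(\Phi_{Z,i}(\xi))+\omega_Z(\xi)-1\big)\Big),\\ \operatorname{err}(\xi)&=\sigma\Big(1-\sum_Z\sigma\big(1-2\beta^2\operatorname{dist}(\xi,Z^-)\big)\Big).\end{aligned}$$

Then $\Phi=\Phi_Z$ on $Z$. Also $\operatorname{err}=0$ on every $Z^-$, and $\operatorname{err}=1$ outside the cells. In the same way, define $\operatorname{out}(\xi)$ to equal the first stack of $\mathcal U$ on emitting cells, and zero on the other cells.

On $[0,1]$ we have $\operatorname{dist}(x,[s,t])=\sigma(s-x)+\sigma(x-t)$ and $\max\{o,x\}=\sigma(o+\sigma(x-o))$. Hence the map

$$(\xi,o)\mapsto\big(\Phi(\xi),\ \max\{o,\operatorname{out}(\xi)\}\big)\tag{10}$$

and the function $\operatorname{err}$ are computed by a finite circuit whose gates apply $\sigma$ to rational affine forms. Insert identity gates to make the circuit layered, of depth $\ell$, and identify the outputs of (10) with its inputs. Each gate becomes a coordinate of $z$. Each residue class of times modulo $\ell$, called a *track*, then iterates (10).

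Add the input coordinate $z_p$, and two coordinates updated by

$$z_1'=\sigma(4z_2-3),\qquad z_2'=\sigma(3z_2+o+2\operatorname{err}+z_p-1),\tag{11}$$

where $o$ and $\operatorname{err}$ denote the corresponding coordinates. This defines $A$ and $b$, and gives (a).

**Proof of (b).** Choose $k$ with $\Omega_k>v$. By the claim, within a uniformly bounded time either some track leaves the cells, or every track has emitted the $k$th output of $\mathcal U$.

In the first case, $\operatorname{err}$ takes the value one, and then so does $z_2$. In the second case, $o\ge\Omega_k$ from then on. Since $z_p=1-v$, the coordinate $z_2$ increases by at least $\Omega_k-v$ per step until it reaches one. In both cases $z_1=1$ one step later.

**Proof of (c).** Let $z^0$ hold the start of the proper run, with each stack obtained by pushing # on the value $1/2$. Set $o=\operatorname{err}=z_1=z_2=0$ and $z_p=1-v$. Give the inner gates the values computed from this input. Each track then follows (10) from the proper initial point, with an error $O(\varepsilon_0\theta^k)$ at its $k$th step.

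The points of the proper run are at distance at least $\beta^{-2}$ from the boundaries of their cells. While a track deviates by less than $\beta^{-2}/2$, it lies in the corresponding $Z^-$ and follows the same affine branch.

The control coordinate is rewritten at every step. A stack error is divided by $\beta$ at a push and multiplied by $\beta$ at a pop. An error made at step $k$ is therefore amplified by at most $\beta$ raised to the stack height at that step. The total deviation is at most

$$O(\varepsilon_0)\sum_k\theta^k\beta^{O(\log^2(k+2))}=O(\varepsilon_0).$$

For small $\varepsilon_0$, induction shows that the deviation stays below $\beta^{-2}/2$. Consequently $\operatorname{err}=O(\varepsilon_0)$ and $o\le\Omega+O(\varepsilon_0)$ at all times. If $z_{n,2}\le\varepsilon_0$, the argument of the second gate in (11) is at most $\Omega-v+O(\varepsilon_0)<0$. Hence $z_{n+1,2}\le\varepsilon_0$, and (c) follows by induction. ∎

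## Appendix B: Proof of Lemma 2

We first use (1) and (2) with unnormalized parameters: $f=1$, $h_i\in\{0,1\}$, and arbitrary $w_i>0$ and $\tau_i\ge0$. The $a_i$ are chosen directly. A source with $\tau_i=0$ is called *auxiliary*. Write $e_S=\prod_{i\in S}e_i$.

**Step 1: Prescribing service rates.** Let $P$ be a set of active queues. Call a function *admissible for* $j\in P$ if, on $\{e_j=1\}$, it has the form

$$c_\emptyset+\sum_{\emptyset\ne S\subseteq P\setminus\{j\}}c_S(1-e_S)$$

with all coefficients positive and rational. Suppose that one admissible function is given for each $j\in P$. We claim that auxiliary sources, with rows supported on $P$, can contribute exactly these functions to the rates $Y_j$ on $\{e_j=1\}$.

Take a small rational $\zeta>0$, and one source for each pair $(j,S)$ with $S\subseteq P\setminus\{j\}$. Its row puts weight $1-|S|\zeta$ on $j$ and weight $\zeta$ on each member of $S$. Give it

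$$a=\tfrac12,\qquad g=\tfrac12\zeta^2,\qquad\lambda=(1-\zeta)wg,\qquad h=\mathbf 1\{S=\emptyset\}.$$

If $e_j=1$ and $n$ members of $S$ are empty, its load is

$$\rho=\frac{(1-\zeta)\zeta^2}{\zeta^2+(1-\zeta^2)\zeta n},$$

which tends to $e_S$ as $\zeta\to0$. Per unit of weight $w$, its contribution to $Y_j$ thus tends to $1-e_S$, or to 1 if $S=\emptyset$. Its contribution to any other service rate is at most $\zeta$.

The functions $1$ and $1-e_S$ form a basis of the functions on $\{0,1\}^{P\setminus\{j\}}$. In these bases, the square rational matrix that maps the weights to the contributions tends to the identity. For small $\zeta$, the weights solving the linear system are therefore rational and positive. This proves the claim.

**Step 2: Arrivals.** The source of an active queue $j\in\mathcal G_k$ has

$$g_j=\tfrac12,\qquad a_j=\tfrac12(1+\theta),\qquad\lambda_j=w_j/4,\qquad h_j=1,$$

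with a rational $\theta\in(0,\varepsilon/6]$. Its row puts a rational weight $\alpha$ on $C_{k+1}$ and spreads the rest evenly over $D_j$. Then

$$X_j=\Lambda\psi(q_j),\qquad\psi(q)=\frac q{1+\theta q},\qquad\Lambda=w_j\tau_j/2.$$

We require $\Lambda\psi(\alpha)=B_j$. Let $q$ be the total weight of the empty members of $D_j$, and put $\bar X_j=\Lambda\psi(q)$. We have

$$\Lambda\psi(\alpha+q)-\Lambda\psi(q)=\frac{B_j(1+\theta\alpha)}{(1+\theta q)(1+\theta\alpha+\theta q)}\in[B_j-\varepsilon,B_j].$$

Hence $X_j=\bar X_j+B_jy_{k+1}-\kappa_j$, with $\kappa_j$ as in the lemma. Monotonicity of $\psi$ also gives $X_j\ge B_jy_{k+1}$.

For a probe, take $\alpha=1$, so that $\bar X_j=u_j=0$.

For a register $(k,l,p)$, let $\gamma'=0.3rK/m$. Choose a small rational $\nu>0$, and define $\Lambda,\alpha,\theta$ by

$$\Lambda\alpha=\frac{B_j}{1-\nu B_j},\qquad\Lambda(1-\alpha)=\frac{\gamma'}{1-\nu\gamma'},\qquad\theta=\nu\Lambda.$$

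Then $\Lambda\psi(\alpha)=B_j$ and $\Lambda\psi(1-\alpha)=\gamma'$, so again $\bar X_j=u_j$.

**Step 3: Queues that read a bank.** Let $D_j=\mathcal B_{k-1}$, and take $\theta=\varepsilon/6$. With $\bar e$ the average of the $e_i$ over $D_j$,

$$\bar X_j=\frac\Lambda\theta\Big(1-\frac1{1+\theta(1-\alpha)-\theta(1-\alpha)\bar e}\Big).$$

Expand the fraction as a geometric series in $\bar e$. Every monomial $e_S$ appears in it with a positive coefficient. Both $\bar X_j$ and $u_j$ vanish when $\bar e=1$, so

$$\bar X_j=\sum_{S\ne\emptyset}c_S(1-e_S),\quad c_S>0,\qquad u_j=\sum_{S\ne\emptyset}\hat u_S(1-e_S).$$

We arrange that $c_S>\hat u_S$ for all $S$.

- For a clock queue, first take $\alpha$ so close to one that $3\psi(1-\alpha)/\psi(\alpha)\le\varepsilon$. This gives $\bar X_j\le\varepsilon$. The $c_S$ are then bounded below independently of $\gamma$, while $\hat u_S=O(\gamma)$. Take $\gamma$ small.
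- For a register, take $\alpha$ small. As $\alpha\to0$, both $\Lambda$ and all the $c_S$ tend to infinity.

Apply Step 1 to $P=\mathcal B_{k-1}\cup\{j\}$. Prescribe $\frac12+\bar X_j-u_j$ for $j$. For every member of the bank, prescribe the same function

$$\kappa_0\Big(1+\sum_{\emptyset\ne S\subseteq P}(1-e_S)\Big).\tag{12}$$

All these functions are admissible. Let $\varphi_{k-1}$ be the sum of (12) over the queues $j$ that read $\mathcal B_{k-1}$. Choose the rational $\kappa_0>0$ so small that $\varphi_{k-1}\le\varepsilon$.

The choices are not circular. We fix $\kappa_0$ from $m$ and $p$, then the clock rows and $\gamma$, and then the remaining parameters.

**Step 4: Completion.** Choose the weights of the sources in Step 2 to sum to at most $1/4$, adjusting $\tau_j$ to preserve each $\Lambda$. These sources have $h=1$, so they contribute only constants to the service rates.

For each active queue $j$, add an auxiliary source whose row is concentrated on $j$, with $h=1$, $a=g=1/2$ and $\lambda=w/4$. Choose $w$ so that $w$, the constants just mentioned, and the term $\frac12$ of Step 3 (if present) sum to one. Then $w\ge1/4$.

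Add source 1 with weight $3\varepsilon$ and the other parameters in (b). It contributes $\varepsilon(1-c)$ to the service rate of each probe. The differences $X_j-e_jY_j$ now satisfy the formulas in (d).

Finally, divide all weights and arrival rates by $W=\sum_iw_i$. Multiply $\tau_i,h_i,f$ by $\delta$, keeping $a_i$ and $g_i$ fixed. For small $\delta$ we have $d_i=a_i-\tau_i\ge g_i$, because $\tau_i>0$ only when $a_i>g_i$. The loads are unchanged, and the rates (2) are multiplied by $\delta/W$. The auxiliary sources of this step give (c). ∎

## Appendix C: Proof of Lemma 3

**Proof of (a).** Each $Q_i$ is dominated by a single queue with Bernoulli arrivals of rate $\lambda_i$ and service probability $w_ig_i>\lambda_i$. Such a queue is stochastically bounded by its initial length plus a variable with a geometric tail. By a union bound, with probability tending to one,

$$Q_i(n)\le(N+n)^{1/10}\quad\text{for all sources }i\text{ and all slots }n.\tag{13}$$

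The finitely many martingales used below start at zero. Until (13) fails, their increments are $O((N+n)^{1/10})$. By Azuma's inequality, each stopped martingale exceeds $(N+n)^{2/3}$ in absolute value at slot $n$ with probability at most $2\exp(-c'(N+n)^{2/15})$, for some $c'>0$. We may therefore assume that none ever does. Put $E=(N+t)^{2/3}$.

Let $\iota_i=\mathbf 1\{Q_i>0\}$. Given the present state, the mean increments in one slot are

$$\mathbb E\,\Delta Q_i=-\mu_i(e)\big(\iota_i-\rho_i(e)\big),$$

$$\mathbb E\,\Delta x_j=\frac\delta WV_j(e)+\delta\sum_ik_{ij}(e)\mu_i(e)\big(\iota_i-\rho_i(e)\big).$$

The second formula holds because the true rates are (2) with $\iota_i$ in place of $\rho_i$. The coefficients $k_{ij}(e)$ do not depend on $\delta$ or $c$. Consequently

$$\Delta x_j+\delta\sum_ik_{ij}(e)\Delta Q_i-\frac\delta WV_j(e)\tag{14}$$

is a martingale difference.

Fix a pattern $e^*$. Sum (14) over $[s,t]$, and replace $e$ by $e^*$ in each term. The source terms then telescope, and (13) gives

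$$|x_j(t)-x_j(s)-V_j(e^*)(t-s)|=O\big(E+\operatorname{Leb}\{u\in[s,t]:e(u)\ne e^*\}\big).\tag{15}$$

This implies (P3). Properties (P1) and (P4) hold on every sample path.

For (P2), omit the term $i=1$ from (14). By Lemma 2(b), this changes the mean by at most $\varepsilon$ per unit of time. Let $\tilde Q=\sum_{i\ge2}Q_i$, and let $C_*$ denote constants independent of $\delta$ and $c$. Summation by parts bounds the remaining source terms by

$$O(E)+C_*\delta\sum_n\big(\tilde Q(n)+1\big)\mathbf 1\{e(n+1)\ne e(n)\}.$$

A pattern change has conditional probability at most $C_*\delta$. After subtracting a martingale, the bound becomes $O(E)+C_*\delta^2\sum_n(\tilde Q(n)+1)$.

Next, $\mathbb E\,\Delta(Q_i^2)\le1-2(w_ig_i-\lambda_i)Q_i$. Summing this inequality, and using (13) and the associated martingales, gives

$$\sum_n\big(\tilde Q(n)+1\big)\le C_*(t-s)/\delta+O(E).$$

The source terms are thus at most $C_*\delta(t-s)+O(E)$. Fixing $\delta$ with $C_*\delta\le\varepsilon$ proves (P2), and hence (a).

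By Lemma 2(c), we may also include in the same event the bound

$$\#\{\text{departures from }j\text{ in }[s,t]\}\ge\tfrac14\int_s^te_j(u)\,du-O(E).\tag{16}$$

**Proof of (b).** We consider states in which the inactive relaying queues are empty. Start with total backlog $N$. For a sufficiently large constant $t_a$, all source queues are below $N^{1/20}$ at time $t_aN$, with probability tending to one. Apply (a) from that time, and divide space and time by $N$. The rescaled initial values are bounded.

Take any sequence of such paths, with $N\to\infty$, on the events of (a). Along a subsequence, $x$ converges locally uniformly by (P2), and $\pi$ converges in the weak-* sense.

The limit satisfies (P1) and (P2), and (15) gives (P3). For (P4), the inputs of $j$ are positive in the approximating paths on each compact part of $[s,t)$. Queue $j$ receives nothing there, and so has $o(N)$ departures. Then (16) gives (P4). The limit is therefore a $0$-path.

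The class of $0$-paths is invariant under joint scaling of space and time. By the hypothesis and (13), there is a constant $t_b$ such that the total backlog at time $t_bN$, divided by $N$, tends to zero in probability, uniformly in the initial state. This ratio is bounded. For large $N$, the expected squared backlog at that time is hence at most $N^2/2$.

The backlog summed over the intervening slots is $O(N^2)$. Iterating, the expected backlog accumulated before the chain enters a fixed finite set is $O(N^2)$. The empty state is accessible from every state, and it has a self-loop. It is therefore positive recurrent and aperiodic, and the backlog accumulated over a return cycle has finite mean. This proves (b). ∎

## Appendix D: Proof of Lemma 4

Put $\eta=10^{-3}$ and $y_k(t)=\pi_t\{e_{C_k}=0\}$. For $j\in\mathcal G_k$, Lemma 2(d), (P1) and (P2) give

$$x_j(t)-x_j(s)\ge\int_s^t(B_jy_{k+1}-1-\eta)\,du-E,\tag{17}$$

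$$x_j(t)-x_j(s)\le\int_s^t(B_jy_{k+1}-1+\eta)\,du+E\quad\text{if }x_j>0\text{ on }(s,t),\tag{18}$$

$$\Big|x_{C_k}(t)-x_{C_k}(s)-\int_s^t(2y_{k+1}+y_k-1)\,du\Big|\le\eta(t-s)+E.\tag{19}$$

**One phase.** Consider the times before any queue of $\mathcal G_{k+1}$ empties. There $y_{k+1}=0$. By (18), $x_{C_k}=O(E)$. By (19),

$$\int_{t_0}^ty_k\,du\ge(1-\eta)(t-t_0)-E.$$

Hence (17) gives $x_j(t)\ge0.99(t-t_0)-O(E)$ for every $j\in\mathcal G_{k-1}$.

After a time $O(E)$, all of $\mathcal G_{k-1}$ is therefore positive and stays so. Within a further time $O(E)$, the queue $C_k$ is empty by (18), and it stays empty by (P4). Every coordinate moves by only $O(E)$ during this transient. When $E=0$, these conclusions hold at all times after $t_0$.

From then on, all inputs of $\mathcal G_k$ are positive. By (P4), each queue of $\mathcal G_k$ stays empty once it empties. The pattern is thus piecewise constant with a bounded number of pieces, and (P3) applies on each piece. Every $\kappa_j$ vanishes, so (3) gives the following drifts for nonempty queues:

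| Queues | Drift |
|---|---|
| $\mathcal B_k$ | $-(1+\bar\varphi_k)$ |
| $O_k$ | $-\mu_0$ |
| $\mathcal G_{k+1}$ | $-1+u_j-s_j$ |
| $\mathcal G_{k-1}$ | $B_j-1-s_j$ |

The first three drifts are within $2\varepsilon$ of $-1$. For large $C'$, all of $\mathcal G_k$ is therefore empty before $C_{k+1}$ empties. Moreover, $C_{k+1}$ is the first queue of its group to empty, after a time $T\in[0.99L,1.01L]$.

At that time, $x_{C_{k-1}}=rT+O(E)$. The other coordinates of $\mathcal G_{k-1}$ lie in $[1.28T,1.62T]$, and the non-clock coordinates of $\mathcal G_{k+1}$ lie in $[0.18L,0.72L]$. The latter exceed $0.1L$ throughout the phase. This proves the first part of the lemma.

**What a phase computes.** Let $x$ denote the state at the start of the phase. All nonempty registers of $\mathcal B_k$ drain at the same speed $1+\bar\varphi_k$. Change the time variable to $\nu=\int(1+\bar\varphi_k)\,dt$. Register $j$ empties at $\nu=x_j+O(E)$, and hence

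$$\int(1+\bar\varphi_k)\chi_{k,i}\,dt=J_i+O(E),\qquad J_i:=\int_0^\infty\chi_{k,i}\big(\mathbf 1\{x>\nu\}\big)\,d\nu.$$

Integrating the drifts gives the following identities, each up to $O(E)$.

- The length of the phase is $T=L-\gamma J_1$.
- A register $j\in\mathcal B_{k-1}$ ends at $B_jT$, less an amount common to its bank.
- A register $(k+1,l,i)$ changes by $I_i$, less an amount common to its bank, where
$$I_0=0,\qquad I_i=\frac rm\sum_{i'}A_{ii'}J_{i'}\quad(0<i<p),\qquad I_p=\frac{0.3rK}m\Big(T-\frac{x_{O_k}}{\mu_0}\Big).$$
- The probe $O_{k-1}$ ends at $(2.5-\mu_0)T$, and $O_{k+1}$ loses $\mu_0T$.

**Consecutive phases.** Index these quantities by the phase number, and put $\Delta_n=0.3T_{n-2}/m$. The bank read in phase $n$ was filled in phase $n-2$ and written in phase $n-1$. At the start of phase $n$, for some common value $P_n$,

$$x_{(k,l,i)}=P_n+(l+b_i)\Delta_n+I_{n-1,i}+O(E),$$

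$$x_{O_k}=(2.5-\mu_0)T_{n-2}-\mu_0T_{n-1}+O(E).$$

Define $z_{n,i}=\sigma(b_i+I_{n-1,i}/\Delta_n)$. Up to a set of measure $O(E)$, window $l$ is the interval $P_n+l\Delta_n\le\nu<P_n+(l+1)\Delta_n$. Register $(k,l,i)$ is nonempty on a part of it of length $\Delta_nz_{n,i}+O(E)$. Summing over the $m$ windows gives

$$J_{n,i}=m\Delta_nz_{n,i}+O(E).$$

Substituting this into the formulas for $T_n$ and $I_{n,i}$ yields (5)–(7).

For state (4), the last identity holds directly at $n=0$, with $z_0=z^0$. The remaining coordinates have the values that phases of lengths $N$ and $rN$ would leave, apart from an amount common to bank 1. The relations therefore hold from $n=0$. ∎

## Appendix E: Proof of Lemma 5

For a $0$-path, (17)–(19) give differential inequalities that hold almost everywhere. All time bounds below are uniform over paths with $\|x(0)\|\le1$.

**Step 1: The clock.** Write $x_k$ for $x_{C_k}$. If all three coordinates are positive, they all decrease at rate at least $1-\eta$. Such a state therefore cannot be entered from another state.

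In any other nonzero clock state, there is a unique $k$ with $x_k=0<x_{k+1}$. While $x_{k+1}>0$, the coordinate $x_k$ stays zero by (18), and so $y_k\ge1-\eta$ by (19). It follows that $x_{k-1}$ is positive after the initial instant, and that

$$1-3\eta\le\dot x_{k-1}\le1+\eta,\qquad|\dot x_{k+1}+1|\le\eta.$$

Call this interval a phase of type $k$, whether or not it starts in a regular state. It is followed by a phase of type $k+1$, in which the growing coordinate starts from zero. Apart from the first phase of the path, consecutive phase lengths thus have ratios in $[0.99,1.01]$.

Call a maximal interval on which the clock is nonzero a *run*. Once a phase has begun, the rest of its run is an infinite sequence of phases. Indeed, if their lengths are summable, the clock tends to zero. A run that begins from the zero clock state has no first phase, because the positive coordinate $x_{k+1}$ decreases throughout a phase of type $k$. The phases of such a run extend infinitely far back.

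**Step 2: The other queues forget their initial values.** Fix a non-clock queue $j\in\mathcal G_k$. Let $\mathcal Z$ be the closed set of times at which the clock is zero or a phase of type $k$ ends. By Step 1, its first element $t_0$ is bounded. The complement of $\mathcal Z$ in $[t_0,\infty)$ consists of *cycles*, each made of three phases of types $k+1$, $k+2$ and $k$.

In the first phase of a cycle, $1.28\le\dot x_j\le1.62$. In the other two, $|\dot x_j+1|\le\eta$ while $x_j>0$, and zero is absorbing. Let $T$ be the length of the first phase. The queue gains at most $1.62T$ in that phase, and the other two can remove at least $1.96T$. The whole cycle lasts at most $3.04T$. Therefore:

- If $x_j$ vanishes at some time in a cycle, it vanishes at the end of that cycle.
- If $x_j$ is positive inside a cycle, it loses at least $0.1$ times the length of the cycle.

At almost every time when the clock is zero, its derivative is zero. Then (19) gives $|2y_{i+1}+y_i-1|\le\eta$ for all $i$, and hence $|y_i-1/3|\le\eta$. By (18), $\dot x_j\le-0.1$ at these times whenever $x_j>0$.

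Let $t\in\mathcal Z$ with $x_j(t)>0$. Suppose that $x_j$ has a last zero $s$ in $[t_0,t]$. The first property forces $s\in\mathcal Z$. Integrating over $\mathcal Z$ and over the cycles in $[s,t]$ then gives $x_j(t)\le-0.1(t-s)$, which is impossible. So $x_j$ has no zero in $[t_0,t]$, and the same integration gives

$$x_j(t)\le x_j(t_0)-0.1(t-t_0).$$

There is thus a uniform time $t_1>0$ with the following property. After $t_1$, every non-clock queue of $\mathcal G_k$ is empty whenever the clock is zero or a phase of type $k$ ends.

**Step 3: The clock stops.** Consider three consecutive phases, of types $k$, $k+1$ and $k+2$, that begin after $t_1$. By Step 2 and the rates above, the state at their end is regular of type $k$. From then on, Lemma 4 applies within that run, with $E=0$.

Equation (5) gives $T_n\le rT_{n-1}$, so $\Gamma_n\ge1$ after one more phase. Suppose that $z_{n+1,1}>0$ at such an index. By Lemma 1(a) and (6), $\Gamma_nz_{n,2}>3/4$, and so $z_{n+1,2}=1$. Coordinates 1 and 2 then equal one at all later indices of the run.

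As long as coordinate 1 stays zero, the ratios of phase lengths equal $r$ and (8) holds. By Lemma 1(b), this can last only a bounded number of phases.

Hence there is an integer $n_1$ with the following property. If a phase is preceded in its run by $n_1$ phases that begin after $t_1$, then

$$T_n=rT_{n-1}-0.3\gamma T_{n-2}\le(1-\gamma/10)\,T_{n-1}.\tag{20}$$

No run can begin at or after $t_1$. All its phases would satisfy (20), so their lengths would increase backward in time, although infinitely many of them fit in a bounded interval.

A run in progress at $t_1$ has a current phase of bounded length. Its phase lengths grow for a bounded number of further phases, and then decrease geometrically by (20). The run therefore ends by a uniform time $t^*>t_1$. From then on the clock is zero and, by Step 2, so is every other coordinate. ∎
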